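\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ml}[2]{\mathcal{L}(#1\!\to\!#2)}

\begin{document}

\title{On conditional Sibson's $\alpha$-Mutual Information: an axiomatic classification on finite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several conditional versions of Sibson's $\alpha$-Mutual Information $I_\alpha$ are in use. We determine, on finite alphabets, all those that are additive, satisfy data processing and ignore irrelevant side information. For $\alpha\in(0,\infty]$, $\alpha\neq1$, they are exactly the mixtures of the exponential means of $I_\alpha(X,Y|Z=z)$ over $z$. This follows from a structure theorem for all functionals with these three properties, and it is false for Shannon's Mutual Information. For finite $\alpha\ne1$ none of these versions obeys the chain rule inequality, which answers, within this class, a question of Esposito, Gastpar and Issa. Exactly one of them, due to Tomamichel and Hayashi, obeys a chain rule with Maximal Leakage as its first term and is at most $I_\alpha(X,Y)$ whenever $Z-X-Y$. Finally, for $\alpha\neq1$, the exponential means give the exact cost, measured by $I_\alpha$, of converting one triple into another with the help of an auxiliary source.
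\end{abstract}

\section{Introduction}
Sibson's $\alpha$-Mutual Information \cite{sibson,verdu} governs error exponents in channel coding and yields concentration inequalities under dependence \cite{survey}. At $\alpha=\infty$ it becomes Maximal Leakage \cite{leakage}. Its conditional form has not been settled. Tomamichel and Hayashi \cite{th} derived a candidate, $I_\alpha^{Y|Z}$, from a test against Markov chains. Esposito, Wu and Gastpar \cite{ewg} introduced another, $I_\alpha^Z$, explained how to produce more, and argued that only the application can decide among them. Further proposals appear in \cite{liu,liao}. Two questions remain. What are \emph{all} the candidates? And, as asked in \cite[Sec.~8]{survey}, does any of them satisfy
\begin{equation}
I_\alpha(X,(Y,Z))\le I_\alpha(X,Z)+I_\alpha(X,Y|Z)\,?\label{question}
\end{equation}

We answer both for finite alphabets and for functionals that share three properties with $I(X;Y|Z)$: additivity, data processing, and indifference to irrelevant side information. No continuity and no functional form is assumed. In Sec.~\ref{sec-general} we show that every such functional is a limit of sums of exponential means of unconditional measures. In Sec.~\ref{sec-sibson} we deduce that, for $\alpha\neq1$, those extending $I_\alpha$ are exactly
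\begin{equation}
\int_{[-\infty,\infty]}\frac1t\log\mathbb{E}_Z\!\left[e^{tI_\alpha(\Pm_{XY|Z})}\right]d\mu(t),\label{introForm}
\end{equation}
with $\mu$ a probability measure. Sec.~\ref{sec-shannon} shows that this fails at $\alpha=1$. In Sec.~\ref{sec-chain} we find, for finite $\alpha\neq1$, the smallest conditional term for which \eqref{question} holds. It is too large to extend $I_\alpha$. A modified chain rule, together with one further inequality, singles out $I_\alpha^{Y|Z}$. Sec.~\ref{sec-op} gives the whole family an operational meaning.

The closest earlier work is by Mu, Pomatto, Strack and Tamuz \cite{mpst}, who proved that the monotone additive statistics of a bounded real random variable are the mixtures of its exponential means. Their theorem would give \eqref{introForm} if one \emph{assumed} the functional to be a monotone statistic of the number $I_\alpha(\Pm_{XY|Z})$. Removing that assumption is the main task here, and the case $\alpha=1$ shows that it is not a formality. We also borrow from the large-sample comparison of random walks \cite{an,fritz} and from the theory of ordered monoids \cite{monoids}. Conditional \emph{entropies} were recently characterised, under different axioms, by Rubboli, Haapasalo and Tomamichel \cite{rht}.

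\section{Background and definitions}
All random variables take finitely many values and logarithms are natural. The exponential mean of order $t$ of a real random variable $U$ is
\begin{equation}
K_t(U)=\frac1t\log\mathbb{E}[e^{tU}],
\end{equation}
with $K_0$, $K_{\infty}$ and $K_{-\infty}$ the mean, the maximum and the minimum. It is continuous in $t\in[-\infty,\infty]$, monotone in $U$ and additive over independent sums. Three standard facts will be used.

\emph{Types} \cite{ck}. An alphabet of size $d$ has at most $(n+1)^d$ types of length $n$. Under a pmf $a$, the probability of the type $v$ lies between $(n+1)^{-d}e^{-nD(v\|a)}$ and $e^{-nD(v\|a)}$.

\emph{Strassen's theorem} \cite{strassen}. Two finitely-valued random elements $U,V$ of a preordered set can be coupled so that $U\ge V$ if and only if $\Pr(U\in\U)\ge\Pr(V\in\U)$ for every upward closed set $\U$.

\emph{Hahn--Banach for groups.} If $p$ is a real subadditive function on an abelian group and $v$ is an element, there is an additive real function $G\le p$ with $G(v)=\lim_m p(mv)/m$. Indeed, $u\mapsto\lim_mp(mu)/m$ is at most $p$ and is sublinear on the rational vector space generated by the group, so the usual proof applies.

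\subsection{Sibson's $\alpha$-Mutual Information}
With $D_\alpha$ denoting R\'enyi's divergence, one has \cite{verdu}
\begin{align}
&I_\alpha(X,Y)=\min_{\Q_Y}D_\alpha(\Pm_{XY}\|\Pm_X\Q_Y)\notag\\
&\quad=\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_x\Pm(x)\Pm(y|x)^\alpha\Big)^{1/\alpha}.\label{closed}
\end{align}
Here and below the orders $1$ and $\infty$ are defined by continuity. Thus $I_1$ is Shannon's Mutual Information and $I_\infty(X,Y)=\ml{X}{Y}$ is Maximal Leakage. We also write $\bar I_\alpha(X,Y)=D_\alpha(\Pm_{XY}\|\Pm_X\Pm_Y)$. The two conditional quantities compared in \cite{ewg} are
\begin{align*}
I_\alpha^{Y|Z}(X,Y|Z)&=\min_{\Q_{Y|Z}}D_\alpha(\Pm_{XYZ}\|\Pm_{X|Z}\Q_{Y|Z}\Pm_Z),\\
I_\alpha^{Z}(X,Y|Z)&=\min_{\Q_{Z}}D_\alpha(\Pm_{XYZ}\|\Pm_{X|Z}\Pm_{Y|Z}\Q_Z).
\end{align*}

\subsection{Sources and dependence measures}
A \emph{source} is the pmf of a pair $(X,Y)$. We write $P\otimes Q$ for two independent sources taken together. We write $P\succeq Q$ if $Q$ is obtained from $P$ by sending $X$ and $Y$ through separate channels, and we identify $P$ with $Q$ when $P\succeq Q\succeq P$. Then $\otimes$ is commutative, associative and compatible with $\succeq$. Its unit $O$ is the class of product pmfs, and $P\succeq O$ for every $P$.

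\begin{dfn}
A \emph{dependence measure} is a real function $J$ of sources such that $J(P\otimes Q)=J(P)+J(Q)$, and $J(P)\ge J(Q)$ whenever $P\succeq Q$. A \emph{component} of $J$ is a dependence measure $G$ such that $J-G$ is also one. $J$ is \emph{indecomposable} if all its components are multiples of $J$.
\end{dfn}
Dependence measures are non-negative and vanish at $O$. The components of $J$ form a convex set. Both $I_\alpha$ and $\bar I_\alpha$ are dependence measures for every $\alpha\in(0,\infty]$, by their closed forms and the data processing inequality for $D_\alpha$.

\section{Definition and classification}
\subsection{Introduction}
Instead of choosing which factor of a Markov chain to minimise over, we ask how the resulting quantity should behave.
\begin{dfn}\label{axioms}
A \emph{conditional measure} is a real function $F(X,Y|Z)$ of the pmf $\Pm_{XYZ}$ such that:
\begin{enumerate}
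\item[A1)] $F$ is additive over independent triples;
\item[A2)] $F(X',Y|Z)\le F(X,Y|Z)$ if $X'-(X,Z)-Y$, and $F(X,Y'|Z)\le F(X,Y|Z)$ if $X-(Y,Z)-Y'$;
\item[A3)] $F(X,Y|Z)=F(X,Y|Z')$ if both $Z'-Z-(X,Y)$ and $Z-Z'-(X,Y)$.
\end{enumerate}
For constant $Z$, $F$ reduces to a dependence measure $J$. We call $F$ a \emph{conditional version} of $J$.
\end{dfn}
For every dependence measure $J$ and every $t\in[-\infty,\infty]$,
\begin{equation}
J^{[t]}(X,Y|Z)=K_t\big(J(\Pm_{XY|Z})\big)
\end{equation}
is a conditional version of $J$. The closed forms in \cite{th,ewg} read
\begin{equation}
I_\alpha^{Y|Z}=I_\alpha^{[\alpha-1]},\qquad I_\alpha^Z=\bar I_\alpha^{[(\alpha-1)/\alpha]}.\label{known}
\end{equation}
The proposal of \cite{liu} is $I_\alpha^{[(\alpha-1)/\alpha]}$, conditional Maximal Leakage \cite{leakage} is $I_\infty^{[\infty]}$, and $I(X;Y|Z)$ is $I_1^{[0]}$.

\begin{remark}
The axioms do exclude some candidates. Take finite $\alpha\neq1$ and $\min_{\Q_Y}D_\alpha(\Pm_{XYZ}\|\Q_Y\Pm_{Z|Y}\Pm_{X|Z})$, which is also mentioned in \cite{ewg}. If $Z$ selects one of two doubly symmetric binary sources with different $I_\alpha$, this equals $I_\alpha^{[\alpha-1]}$. It becomes $I_\alpha^{[(\alpha-1)/\alpha]}$ when $Y$ is replaced by $(Y,Z)$, a change that A2) forbids.
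\end{remark}

A triple determines the \emph{random source} $\A=\Pm_{XY|Z}$, and every finitely-valued random source arises in this way. Products and powers of random sources are always taken over independent copies. Given a second triple with $\B=\Pm_{X'Y'|Z'}$, we write $\A\succeq\B$ if $Z$ and $Z'$ can be coupled so that $\Pm_{XY|Z}\succeq\Pm_{X'Y'|Z'}$ almost surely. In that case draw $(X,Y)$ from $\Pm_{XY|Z}$ and apply the channels selected by $(Z,Z')$. By A3), A2) and A3) again,
\begin{align*}
F(X,Y|Z)&=F(X,Y|Z,Z')\\
&\ge F(X',Y'|Z,Z')=F(X',Y'|Z').
\end{align*}
Hence $F$ depends only on the law of $\A$, we may write $F(\A)$, and $F$ is monotone under $\succeq$.

\begin{dfn}\label{cost}
The $J$-\emph{cost} of turning $\A$ into $\B$ is
\begin{equation}
W_J(\A,\B)=\inf\frac{J(C)-J(C')}{n},
\end{equation}
where the infimum is over all $n\ge1$ and all non-random sources $C,C'$ with $\A^{\otimes n}\otimes C\succeq\B^{\otimes n}\otimes C'$.
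\end{dfn}
By A1) and monotonicity, every conditional version $F$ of $J$ satisfies
\begin{equation}
F(\B)-F(\A)\le W_J(\A,\B).\label{weak}
\end{equation}

\subsection{The general form of a conditional measure}\label{sec-general}
Fix a dependence measure $J$. Our aim is to bound $W_J$, and we begin without side information.
\begin{lemma}\label{lemHB}
Suppose that $G(P)\ge G(Q)$ for every component $G$ of $J$, and let $\epsilon>0$. For all large $m$ there are sources $C\succeq C'$ such that
\[
P^{\otimes m}\otimes C\succeq Q^{\otimes m}\otimes C',\qquad J(C)-J(C')\le m\epsilon.
\]
\end{lemma}
\begin{proof}
For arbitrary sources $S,T$, let $c(S,T)$ be the infimum of $J(C)-J(C')$ over the pairs with $C\succeq C'$ and $S\otimes C\succeq T\otimes C'$. The pair $(T,O)$ is admissible, so $0\le c<\infty$. Tensoring admissible pairs shows that $c$ is subadditive. Moreover $c(S\otimes R,T\otimes R)=c(S,T)$, because $R$ can be absorbed into both $C$ and $C'$. Thus $p(T-S)=c(S,T)$ is a well-defined subadditive function on the group of formal differences of sources. By Hahn--Banach there is an additive $G$ with $G(T)-G(S)\le c(S,T)$ for all $S,T$, and
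\begin{equation}
G(Q)-G(P)=\lim_m\frac1m c(P^{\otimes m},Q^{\otimes m}).\label{hb}
\end{equation}
Let $S\succeq T$. Then $c(S,T)=0$, and the pair $(C,C')=(S,T)$ gives $c(T,S)\le J(S)-J(T)$. Therefore
\begin{equation}
0\le G(S)-G(T)\le J(S)-J(T)\quad\text{if }S\succeq T,\label{component}
\end{equation}
which says precisely that $G$ is a component of $J$. By assumption the limit in \eqref{hb} is then $0$.
\end{proof}
The requirement $C\succeq C'$ lets us discharge an unused copy of $C$. The auxiliary source can therefore end in the same state for every value of the side information.
\begin{lemma}\label{lemCoupled}
If $\A$ and $\B$ can be coupled so that, almost surely, $G(\A)\ge G(\B)$ for every component $G$ of $J$, then $W_J(\A,\B)\le0$.
\end{lemma}
\begin{proof}
Let $(P_i,Q_i)$, $1\le i\le d$, be the values of the coupled pair. Fix $\epsilon>0$ and apply Lemma \ref{lemHB} to each of them, with a common $m$, to get $C_i\succeq C_i'$. For $n=km$ put
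\[
C=\bigotimes_i\big(C_i^{\otimes k}\otimes Q_i^{\otimes m}\big),\qquad C'=\bigotimes_i (C_i')^{\otimes k}.
\]
Suppose that the $i$-th pair occurs $n_i$ times in $n$ independent draws. Use $\lfloor n_i/m\rfloor\le k$ copies of $C_i$ to turn as many blocks $P_i^{\otimes m}$ into $Q_i^{\otimes m}$. Turn the unused copies of $C_i$ directly into $C_i'$. Fewer than $m$ copies of $Q_i$ are still missing: take them from $C$, and discard whatever is left over. This shows $\A^{\otimes n}\otimes C\succeq\B^{\otimes n}\otimes C'$, so that
\[
W_J(\A,\B)\le d\epsilon+\frac1k\sum_iJ(Q_i).
\]
Let $k\to\infty$ and then $\epsilon\to0$.
\end{proof}
The coupling will come from the next lemma. It is a form of a theorem of Fritz \cite{fritz}, whose one-dimensional case goes back to \cite{an}. We include a proof by types. Given a convex cone $\K\subseteq[0,\infty)^d$, write $u\ge_\K v$ if $\langle g,u\rangle\ge\langle g,v\rangle$ for all $g\in\K$. This holds in particular when $u\ge v$ coordinatewise. Let $\one=(1,\dots,1)$.
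\begin{lemma}\label{lemTypes}
Let $a,b$ be pmfs on $\{1,\dots,d\}$ such that, for all $g\in\K$,
\begin{equation}
\sum_ia_ie^{g_i}\ge\sum_ib_ie^{g_i},\quad\sum_ia_ie^{-g_i}\le\sum_ib_ie^{-g_i}.\label{mgf}
\end{equation}
Let $\hat a_n,\hat b_n$ be the types of $n$ iid draws from $a$ and from $b$. For each $\epsilon\in(0,1)$ and all large $n$ they can be coupled so that $\hat a_n+\epsilon\one\ge_\K\hat b_n$.
\end{lemma}
\begin{proof}
Let $v\ll b$ be a pmf and let $u$ range over the pmfs with $u\ll a$. The minimax theorem and the variational formula for relative entropy give
\begin{align*}
\min_{u\ge_\K v}D(u\|a)&=\sup_{g\in\K}\min_u\big[D(u\|a)+\langle g,v-u\rangle\big]\\
&=\sup_{g\in\K}\Big[\langle g,v\rangle-\log\sum_ia_ie^{g_i}\Big]\le D(v\|b),
\end{align*}
where the last step uses the first half of \eqref{mgf}. The choice $v=b$ shows that $a\ge_\K b$. In the same way, the second half of \eqref{mgf} provides, for each $u\ll a$, a pmf $v\le_\K u$ with $D(v\|b)\le D(u\|a)$.

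By Strassen's theorem it suffices to prove that, for $n$ large,
\begin{equation}
\Pr(\hat b_n\in\U)\le\Pr(\hat a_n+\epsilon\one\in\U)\label{upset}
\end{equation}
for every $\U\subseteq\mathbb{R}^d$ that is upward closed for $\ge_\K$.

Assume first that $b+\frac\epsilon2\one\notin\U$ and that the left side is positive. Let $v$ minimise $r=D(v\|b)$ among the types in $\U$. The left side is then at most $(n+1)^de^{-nr}$. Some $v_i$ exceeds $b_i+\epsilon/2$, so $r\ge\epsilon^2/2$ by Pinsker's inequality. Choose $u\ge_\K v$ with $D(u\|a)\le r$, and set $u'=(1-\frac\epsilon2)u+\frac\epsilon2a$. By convexity, $D(u'\|a)\le r-\epsilon^3/4$. Round $u'$ to a type $u''\ll a$, moving each coordinate by at most $1/n$. The function $D(\cdot\|a)$ is uniformly continuous on $\{u\ll a\}$. Hence, for $n$ above a threshold that does not depend on $\U$, we have $D(u''\|a)\le r-\epsilon^3/8$ and $u''+\epsilon\one\ge u$ coordinatewise. So $u''+\epsilon\one\in\U$, and the right side of \eqref{upset} is at least $(n+1)^{-d}e^{-nr+n\epsilon^3/8}$. This proves \eqref{upset} once $e^{n\epsilon^3/8}\ge(n+1)^{2d}$.

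If instead $b+\frac\epsilon2\one\in\U$, then also $a+\frac\epsilon2\one\in\U$. The set $\mathcal{D}=\{w:w+\epsilon\one\notin\U\}$ is downward closed and does not contain $a-\frac\epsilon2\one$. The previous paragraph, with $a$ and $b$ exchanged and the order reversed, gives $\Pr(\hat a_n\in\mathcal{D})\le\Pr(\hat b_n-\epsilon\one\in\mathcal{D})$. Taking complements yields \eqref{upset}.
\end{proof}

\begin{theorem}\label{thmGeneral}
Let $J$ be a dependence measure.
\begin{enumerate}
\item If $G^{[t]}(\A)\ge G^{[t]}(\B)$ for all components $G$ of $J$ and all $t\in\mathbb{R}$, then $W_J(\A,\B)\le0$.
\item Every conditional version $F$ of $J$ can be approximated arbitrarily well, on any finite set of triples, by a finite sum $\sum_kc_kG_k^{[t_k]}$, where $c_k\ge0$, $t_k\in\mathbb{R}$ and each $G_k$ is a component of $J$.
\end{enumerate}
Consequently, the conditional measures are exactly the closed convex cone, under pointwise convergence, generated by the exponential means of dependence measures.
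\end{theorem}
\begin{proof}
1) Let $P_1,\dots,P_d$ list the values of $\A$ and $\B$, with laws $a$ and $b$. Let $\K$ consist of the vectors $(tG(P_i))_i$ with $t\ge0$ and $G$ a component. This is a convex cone, and the hypothesis for $t>0$ and for $t<0$ gives the two halves of \eqref{mgf}. Put $R=P_1\otimes\dots\otimes P_d$ and $k=\lceil\epsilon n\rceil$. Under the coupling of Lemma \ref{lemTypes}, every component $G$ satisfies, with $g_i=G(P_i)$,
\[
G(\A^{\otimes n}\otimes R^{\otimes k})\ge n\langle g,\hat a_n+\epsilon\one\rangle\ge n\langle g,\hat b_n\rangle=G(\B^{\otimes n}).
\]
By Lemma \ref{lemCoupled}, $W_J(\A^{\otimes n}\otimes R^{\otimes k},\B^{\otimes n})\le0$. Counting the copies of $R$ as part of $C$ in Definition \ref{cost}, we get $W_J(\A,\B)\le kJ(R)/n$. Let $n\to\infty$ and then $\epsilon\to0$.

2) Suppose that the approximation fails on $\A_1,\dots,\A_l$. Separating a point from a closed convex cone in $\mathbb{R}^l$, we find $w$ such that $\sum_jw_jF(\A_j)<0$, while $\sum_jw_jG^{[t]}(\A_j)\ge0$ for all components $G$ and all real $t$. Since $G^{[t]}\ge0$, both statements survive a small increase of the $w_j$. So we may take the $w_j$ rational and, after scaling, integer. Then
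\[
\A=\bigotimes_{w_j>0}\A_j^{\otimes w_j},\qquad\B=\bigotimes_{w_j<0}\A_j^{\otimes|w_j|}
\]
satisfy the hypothesis of 1), and $F(\A)<F(\B)$. This contradicts \eqref{weak}.

The last claim follows because A1)--A3) are preserved by non-negative combinations and by pointwise limits.
\end{proof}

\subsection{The conditional versions of $I_\alpha$}\label{sec-sibson}
It remains to find the components of $I_\alpha$.
\begin{lemma}\label{lemIndec}
For $\alpha\in(0,\infty]$, $\alpha\ne1$, both $I_\alpha$ and $\bar I_\alpha$ are indecomposable.
\end{lemma}
\begin{proof}
Let $P\oplus Q$ be the source in which a fair bit, appended to both $X$ and $Y$, selects $P$ or $Q$. This operation is monotone in each argument, and $P\oplus P=P\otimes\Phi$ with $\Phi$ a shared fair bit. Let $J$ be either of the two measures. Direct substitution gives
\[
J(P\oplus Q)=\log2+\frac1s\log\frac{e^{sJ(P)}+e^{sJ(Q)}}{2},
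\]
with $s=(\alpha-1)/\alpha$ for $I_\alpha$ and $s=\alpha-1$ for $\bar I_\alpha$. Put $\kappa=(1+1/|s|)\log2$. Then $J(P\oplus Q)$ is within $\kappa$ of $\max\{J(P),J(Q)\}$ if $\alpha>1$, and within $\kappa$ of $\min\{J(P),J(Q)\}$ if $\alpha<1$.

Let $G$ be a component and suppose that $J(P)\ge J(Q)$. We use the two halves of \eqref{component} alternately. If $\alpha>1$,
\begin{align*}
G(P\oplus P)&\ge G(P\oplus O)\ge G(P\oplus Q)-2\kappa\\
&\ge G(O\oplus Q)-2\kappa\ge G(Q\oplus Q)-4\kappa.
\end{align*}
For instance, the second step holds because $P\oplus Q\succeq P\oplus O$ and $J$ is within $\kappa$ of $J(P)$ at both sources. If $\alpha<1$, put $T=P\otimes Q$, so that $T\succeq P$ and $T\succeq Q$. Then
\begin{align*}
G(P\oplus P)&\ge G(P\oplus T)-2\kappa\ge G(P\oplus Q)-2\kappa\\
&\ge G(T\oplus Q)-4\kappa\ge G(Q\oplus Q)-4\kappa.
\end{align*}
In both cases $G(P)\ge G(Q)-4\kappa$. Apply this to $P^{\otimes kn}$ and $Q^{\otimes ln}$, and let $n\to\infty$. For all sources $P,Q$ and all integers $k,l\ge0$ we obtain
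\[
kJ(P)\ge lJ(Q)\ \Longrightarrow\ kG(P)\ge lG(Q).
\]
Comparing $P$ with $\Phi$ in both directions, and approximating $J(P)/J(\Phi)$ by rationals, gives $G(P)=G(\Phi)J(P)/J(\Phi)$.
\end{proof}

\begin{theorem}\label{thmMain}
Let $\alpha\in(0,\infty]$, $\alpha\neq1$, and let $J$ be $I_\alpha$ or $\bar I_\alpha$. A functional $F$ is a conditional version of $J$ if and only if
\begin{equation}
F(X,Y|Z)=\int_{[-\infty,\infty]}J^{[t]}(X,Y|Z)\,d\mu(t)\label{rep}
\end{equation}
for a Borel probability measure $\mu$. This measure is unique.
\end{theorem}
\begin{proof}
Every mixture \eqref{rep} satisfies the axioms and reduces to $J$. Conversely, let $F$ be a conditional version of $J$. We have $(cJ)^{[t]}=cJ^{[ct]}$ for $c\ge0$. By Theorem \ref{thmGeneral} and Lemma \ref{lemIndec}, $F$ is therefore the pointwise limit of a net $\int J^{[t]}d\nu(t)$, with each $\nu$ a finite non-negative measure. Evaluating at the non-random source $\Phi$ shows that the total masses tend to $1$. As $[-\infty,\infty]$ is compact, the net of measures has a weak cluster point $\mu$, which is a probability measure. Continuity in $t$ gives \eqref{rep}.

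Uniqueness is proved along the lines of \cite{mpst}. Note that $J(\Phi)=\log 2$. For $\theta>0$, let $\A_n$ equal $\Phi^{\otimes n}$ with probability $2^{-n\theta}$, and $O$ otherwise. The ratio $J^{[t]}(\A_n)/(n\log2)$ lies in $[0,1]$. It tends to $1-\theta/t$ for $t>\theta$ and to $0$ for $t\le\theta$. Hence $F$ determines
\[
\varphi(\theta)=\int_{(\theta,\infty]}\Big(1-\frac\theta t\Big)d\mu(t),
\]
and with it $\mu((\theta,\infty])=\varphi(\theta)-\theta\varphi'_+(\theta)$, where $\varphi'_+$ is the right derivative. Exchanging $\Phi^{\otimes n}$ and $O$ determines $\mu([-\infty,-\theta))$ in the same way. The remaining mass sits at $0$.
\end{proof}
\begin{remark}
The extreme points of the family are thus the $J^{[t]}$, and both definitions in \eqref{known} are among them. The functional \eqref{rep} vanishes exactly on the Markov chains $X-Z-Y$, unless $\mu$ is the point mass at $-\infty$.
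\end{remark}

\subsection{Discussion on $\alpha=1$}\label{sec-shannon}
The restriction $\alpha\ne1$ cannot be lifted.
\begin{theorem}\label{thmShannon}
Shannon's Mutual Information is decomposable, and it has conditional versions that are not of the form \eqref{rep}.
\end{theorem}
\begin{proof}
With $V$ ranging over auxiliary random variables, let
\begin{align*}
G_1&=\min_V\big[I(X,Y;V)+2I(X;Y|V)\big],\\
G_2&=\max_V\big[2I(X;V)+2I(Y;V)-3I(X,Y;V)\big].
\end{align*}
The extrema are attained, by the support lemma \cite{ck}. The two brackets add up to $2I(X;Y)$, so $G_1+G_2=2I_1$. These quantities are known from relaxed Wyner's common information \cite{gs} and from hypercontractivity \cite{bg}; see also \cite{pp}. We recall why they are dependence measures.

For two independent sources, independent auxiliaries show that $G_1$ is subadditive. Conversely, given $V$, put $V'=(V,X_1,Y_1)$. The chain rule gives
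\begin{align*}
I(X_1,Y_1,X_2,Y_2;V)&=I(X_1,Y_1;V)+I(X_2,Y_2;V'),\\
I(X_1,X_2;Y_1,Y_2|V)&\ge I(X_1;Y_1|V)+I(X_2;Y_2|V').
\end{align*}
So $G_1$ is additive, and hence so is $G_2$. For fixed $V$, local channels decrease both terms of $G_1$, so $G_1$ is monotone. For $G_2$, let $X'-X-Y$, let $V$ be optimal for $(X',Y)$ with $V-(X',Y)-X$, and put $\delta=I(X';V|X,Y)$. Then
\begin{align*}
I(X',Y;V)&=I(X,Y;V)+\delta,\\
I(X';V)&\le I(X;V)+I(X';V,Y|X)=I(X;V)+\delta.
\end{align*}
Thus $G_2(X',Y)\le G_2(X,Y)+2\delta-3\delta\le G_2(X,Y)$. The argument for $Y$ is symmetric.

Next,
\[
G_1-I_1=\min_V\big[I(X;Y|V)+I(X;V|Y)+I(Y;V|X)\big].
\]
This vanishes when $X=Y$. It is positive for a dependent source $P$ with full support. Otherwise $\Pm(v|x,y)=\Pm(v|x)=\Pm(v|y)$ for all $x,y$, so $V$ would be independent of $(X,Y)$ and $I(X;Y)=I(X;Y|V)=0$. Hence the component $G_1/2$ is not a multiple of $I_1$.

Finally, $F=\frac12G_1^{[\infty]}+\frac12G_2^{[0]}$ is a conditional version of $I_1$. Let $\A$ be uniform on $\{P,Q\}$, where $Q$ has $X=Y$ and $I_1(Q)=I_1(P)$. Every mixture \eqref{rep} takes the value $I_1(P)$ at $\A$, whereas $F(\A)=\frac14G_1(P)+\frac34I_1(P)>I_1(P)$.
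\end{proof}

\section{Chain rules}\label{sec-chain}
\subsection{The smallest conditional term}
We allow the first term on the right of \eqref{question} to have its own order $\beta\in(0,\infty]$. The question is for which conditional measures $F$ the inequality
\begin{equation}
I_\alpha(X,(Y,Z))\le I_\beta(X,Z)+F(X,Y|Z)\label{chain}
\end{equation}
holds for all triples. Given a triple and a positive function $\lambda(x,z)$, define
\begin{align*}
\Lambda_\alpha(\lambda)={}&\frac{\alpha}{\alpha-1}\log\sum_{y,z}\Pm(z)\\
&\cdot\Big(\sum_x\Pm(x|z)\lambda(x,z)^{\alpha-1}\Pm(y|x,z)^\alpha\Big)^{1/\alpha}.
\end{align*}
Let $\Lambda^0_\beta(\lambda)$ be the same expression with order $\beta$ and with $Y$ constant.
\begin{lemma}\label{lemChain}
A conditional measure $F$ satisfies \eqref{chain} for all triples if and only if, for all triples,
\begin{equation}
F(X,Y|Z)\ge\sup_{\lambda>0}\big[\Lambda_\alpha(\lambda)-\Lambda_\beta^0(\lambda)\big].\label{gamma}
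\end{equation}
\end{lemma}
\begin{proof}
If $\lambda=\Pm(x|z)/\Pm(x)$ on the support of $\Pm_{XZ}$, then \eqref{closed} gives $\Lambda_\alpha(\lambda)=I_\alpha(X,(Y,Z))$ and $\Lambda^0_\beta(\lambda)=I_\beta(X,Z)$. So \eqref{gamma} is sufficient.

For necessity, choose integers $1\le k(x,z)\le N$. Let $U$ be uniform on $\mathbb{Z}_N$ and independent of $(X,Y,Z)$. Given all of these, let $V$ be uniform on $\{1,\dots,k(X,Z)\}$. Put
\[
X^*=(X,Z,U+V\bmod N),\qquad Z^*=(Z,U).
\]
By A2) and A3), $F(X^*,Y|Z^*)\le F(X,Y|Z)$. On the support we have $\Pm(y|x^*,z^*)=\Pm(y|x,z)$ and
\[
\frac{\Pm(x^*|z^*)}{\Pm(x^*)}=\frac{N}{k(x,z)\Pm(z)}=:\lambda(x,z).
\]
Apply the first paragraph to the new triple and sum out the added coordinates. This gives $I_\alpha(X^*,(Y,Z^*))=\Lambda_\alpha(\lambda)$ and $I_\beta(X^*,Z^*)=\Lambda_\beta^0(\lambda)$. So \eqref{chain} implies $F(X,Y|Z)\ge\Lambda_\alpha(\lambda)-\Lambda^0_\beta(\lambda)$ for these $\lambda$. The difference is continuous in $\lambda$ and invariant under scaling, and the multiples of these $\lambda$ are dense among the positive functions.
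\end{proof}

\begin{theorem}\label{thmChain}
Let $\alpha\in(0,\infty]$, $\alpha\ne1$, and let $F$ be a conditional measure.
\begin{enumerate}
\item For $\beta=\alpha<\infty$, \eqref{chain} holds for all triples if and only if, for all triples,
\[
F(X,Y|Z)\ge\max_{z:\Pm(z)>0}\ \max_{\Q_X\ll\Pm_{X|Z=z}}I_\alpha(\Q_X\Pm_{Y|X,Z=z}).
\]
\item For $\beta=\infty$, \eqref{chain} holds for all triples if and only if $F\ge I_\alpha^{Y|Z}$.
\item If $F$ is a conditional version of $I_\alpha$ and $\beta<\infty$, then \eqref{chain} fails for some triple.
\end{enumerate}
\end{theorem}
\begin{proof}
We evaluate \eqref{gamma}. Put $s=1-1/\alpha$.

1) Let $m_z=\sum_x\Pm(x|z)\lambda(x,z)^{\alpha-1}$. Define the pmfs $\Q_z(x)=\Pm(x|z)\lambda(x,z)^{\alpha-1}/m_z$ and $q(z)\propto\Pm(z)m_z^{1/\alpha}$. Then
\[
\Lambda_\alpha(\lambda)-\Lambda_\alpha^0(\lambda)=\frac1s\log\sum_zq(z)e^{sI_\alpha(\Q_z\Pm_{Y|X,Z=z})}.
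\]
As $\lambda$ varies, $q$ and the $\Q_z$ range independently over all pmfs with the same supports as $\Pm_Z$ and $\Pm_{X|Z=z}$. By continuity, the supremum is the stated maximum.

2) Here $\Lambda^0_\infty(\lambda)=\log\sum_z\Pm(z)\max_x\lambda(x,z)$, with the maximum taken over the support. Also, $\Lambda_\alpha$ is non-decreasing in $\lambda$. So we may take $\lambda=q(z)/\Pm(z)$ for a pmf $q$, which makes $\Lambda_\infty^0(\lambda)=0$. Write $i_z=I_\alpha(\Pm_{XY|Z=z})$. For finite $\alpha$, with $q^*(z)\propto\Pm(z)e^{(\alpha-1)i_z}$,
\begin{align*}
\Lambda_\alpha(\lambda)&=\frac1s\log\sum_zq(z)^s\big(\Pm(z)e^{(\alpha-1)i_z}\big)^{1-s}\\
&=I_\alpha^{Y|Z}(X,Y|Z)-D_{1/\alpha}(q^*\|q).
\end{align*}
This is largest at $q=q^*$. For $\alpha=\infty$ we have $\Lambda_\infty(\lambda)=\log\sum_zq(z)e^{i_z}$, whose supremum is $\max_zi_z=I_\infty^{Y|Z}(X,Y|Z)$.

3) Take $Z$ constant, and $X=Y$ binary with a non-uniform positive pmf $(p_0,p_1)$. Let $\lambda=e^{\theta x}$. At $\theta=0$ the difference $\Lambda_\alpha-\Lambda^0_\beta$ equals $I_\alpha(X,Y)=F(X,Y|Z)$. Its derivative in $\theta$ there is
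\[
\frac{p_1^{1/\alpha}}{p_0^{1/\alpha}+p_1^{1/\alpha}}-p_1\neq0,
\]
so \eqref{gamma} is violated.
\end{proof}
For $\alpha>1$, the lower bound in 1) is the conditional maximal $\alpha$-leakage of \cite{liao}. At $\alpha=\infty$, the sufficiency in 2) is the composition rule of \cite{leakage}. The failure of \eqref{question} cannot be repaired by a constant factor.
\begin{corollary}
Let $\alpha\in(0,\infty)$, $\alpha\ne1$. No positive multiple of a conditional version of $I_\alpha$ or of $\bar I_\alpha$ can serve as the last term of \eqref{question}. This includes $I_\alpha^{Y|Z}$ and $I_\alpha^Z$.
\end{corollary}
\begin{proof}
Take $Z$ constant and send a Bernoulli$(\epsilon)$ input through a binary symmetric channel with crossover probability $1/4$. The lower bound in 1) is positive and does not depend on $\epsilon$, while $I_\alpha\le\bar I_\alpha\to0$ as $\epsilon\to0$.
\end{proof}

\subsection{Discussion on $I_\alpha^{Y|Z}$}
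Theorem \ref{thmChain} bounds $F$ from below. Shannon's chain rule also has a consequence in the other direction: conditioning on a noisy observation of $X$ cannot increase the information. Imposing both leaves one candidate.
\begin{theorem}\label{thmUnique}
For $\alpha\in(0,\infty]$, $\alpha\ne1$, $I_\alpha^{Y|Z}$ is the only conditional measure $F$ such that, for all triples,
\begin{align}
&I_\alpha(X,(Y,Z))\le\ml{X}{Z}+F(X,Y|Z),\label{c1}\\
&F(X,Y|Z)\le I_\alpha(X,Y)\quad\text{if }Z-X-Y.\label{c2}
\end{align}
\end{theorem}
\begin{proof}
By Theorem \ref{thmChain}, \eqref{c1} is equivalent to $F\ge I_\alpha^{Y|Z}$. For a fixed channel, $e^{(\alpha-1)I_\alpha}$ is the $\ell_{1/\alpha}$ (quasi-)norm of a non-negative vector that is linear in $\Pm_X$. It is therefore concave in $\Pm_X$ for $\alpha>1$ and convex for $\alpha<1$. Jensen's inequality gives \eqref{c2} for $I_\alpha^{Y|Z}=I_\alpha^{[\alpha-1]}$, and the case $\alpha=\infty$ follows in the limit.

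Now let $F$ satisfy \eqref{c2}. Using A2), then \eqref{c2}, and then \eqref{c1} for $I_\alpha^{Y|Z}$, we find
\begin{align*}
F(X,Y|Z)&=F((X,Z),(Y,Z)|Z)\le I_\alpha((X,Z),(Y,Z))\\
&\le\log|\mathcal{Z}|+I_\alpha^{Y|Z}(X,Y|Z).
\end{align*}
If $\A$ takes $d$ values, then $\A^{\otimes n}$ takes at most $(n+1)^d$, because $\otimes$ is commutative. It is thus the random source of a triple with $|\mathcal{Z}|\le(n+1)^d$. Hence $nF(\A)\le d\log(n+1)+nI_\alpha^{Y|Z}(\A)$ for all $n$, and $F\le I_\alpha^{Y|Z}$.
\end{proof}

\section{Operational Meaning}\label{sec-op}
Definition \ref{cost} describes the following task. Two terminals observe $X^n$ and $Y^n$, and both see $Z^n$. They also hold an independent auxiliary source $C$. A public random map produces $Z'^n$ from $Z^n$, after which each terminal processes its own data without communicating. Given $(Z^n,Z'^n)$, their outputs must have exactly the law $\prod_i\Pm_{X'Y'|Z'=Z'_i}\otimes C'$, where $C'$ is a fixed source. They pay for the drop in $I_\alpha$ from $C$ to $C'$. Charging an auxiliary system in this way is an idea from quantum resource theories \cite{brandao,ganardi}.
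\begin{theorem}\label{thmCost}
For $\alpha\in(0,\infty]$, $\alpha\ne1$, and any two triples with random sources $\A$ and $\B$,
\begin{equation}
W_{I_\alpha}(\A,\B)=\max_{t\in[-\infty,\infty]}\big[I_\alpha^{[t]}(\B)-I_\alpha^{[t]}(\A)\big].\label{costFormula}
\end{equation}
\end{theorem}
\begin{proof}
Call the maximum $w$. By \eqref{weak}, $W_{I_\alpha}(\A,\B)\ge w$. On powers of doubly symmetric binary sources $I_\alpha$ takes every non-negative value, so there is a source $R$ with $I_\alpha(R)=|w|$. If $w\ge0$, then $I_\alpha^{[t]}(\A\otimes R)\ge I_\alpha^{[t]}(\B)$ for all $t$. Lemma \ref{lemIndec} and Theorem \ref{thmGeneral} give $W_{I_\alpha}(\A\otimes R,\B)\le0$. Counting the copies of $R$ as part of $C$ yields $W_{I_\alpha}(\A,\B)\le w$. If $w<0$, argue in the same way with $\A$ and $\B\otimes R$, and count the copies of $R$ as part of $C'$.
\end{proof}
\begin{remark}
No open interval of orders $t$ can be dropped from \eqref{costFormula}. By the uniqueness in Theorem \ref{thmMain}, no non-zero signed measure annihilates all the functions $t\mapsto I_\alpha^{[t]}(\A)$. Their rational combinations are therefore dense among the continuous functions on $[-\infty,\infty]$. By additivity, each such combination is a positive multiple of some $I_\alpha^{[t]}(\B)-I_\alpha^{[t]}(\A)$. So the maximum can be forced into any given open interval.
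\end{remark}

\section{Conclusions}
We have studied the conditioning of Sibson's $\alpha$-Mutual Information on finite alphabets under the three axioms of Definition \ref{axioms}. For $\alpha\neq1$:
\begin{enumerate}
\item the only freedom is a probability measure on the order $t$ of an exponential mean, and the extreme choices determine an exact conversion cost;
\item for finite $\alpha$ no choice satisfies \eqref{question}, while \eqref{c1} and \eqref{c2} together select $I_\alpha^{Y|Z}$.
\end{enumerate}
For any other dependence measure, Theorem \ref{thmGeneral} reduces the problem to finding its components. We have not determined all the components of Shannon's Mutual Information, and we have not treated infinite alphabets.

\end{document}
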